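\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\ft}{\mathfrak t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

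\begin{document}

\title[Robust null controllability]{An algebraic condition for robust null controllability of coupled degenerate and non-degenerate parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the null controllability of $n$ coupled parabolic equations with $m$ localized controls survives all small bounded perturbations $E(t,x)\in\CC^{n\times n}$ of a constant coupling matrix. The diffusion matrix is diagonalizable with positive eigenvalues. The scalar operator is either weakly or strongly degenerate on an interval, or the Dirichlet Laplacian in any dimension. The Kalman condition together with one further rank condition is sufficient, with a uniform cost, for every open control region. These conditions are also necessary when the closed convex hull of the control region lies inside the domain. For such regions and a smooth diffusion coefficient, if the new condition fails, a perturbation arbitrarily small in $C^\infty$ destroys null and approximate controllability at all times. For equal diffusions the criterion is $\rank(B,AB)=n$.
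\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is about the control system
\begin{equation}\label{syst}
\left\{\begin{array}{ll}
\partial_tY=\big(\D\M+A+E(t,x)\big)Y+Bv\mathbf 1_\omega&\text{in }Q=(0,T)\times\Omega,\\
\mathbf CY=0&\text{on }\Sigma=(0,T)\times\partial\Omega,\\
Y(0)=Y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The state $Y$ has $n$ components. The control $v$ has $m$ components and acts on $Q_\omega=(0,T)\times\omega$, where $\omega\subset\Omega$ is open and nonempty. The matrices $\D,A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ are constant, and we always assume that
\begin{equation}\label{diag}
\D\text{ is diagonalizable with positive eigenvalues.}
\end{equation}
The perturbation $E$ belongs to $L^\infty(Q;\CC^{n\times n})$, so states and controls are complex valued. If $E$ and $Y_0$ are real, the real part of a null control is again a null control. The scalar operator $\M$ acts on each component and is of one of two types.
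\begin{enumerate}
\item[(H1)] $\Omega=(0,1)$ and $\M y=(ay_x)_x$. Here $a\in C([0,1])\cap C^1((0,1])$, $a(0)=0$, $a>0$ on $(0,1]$, and $xa'\le Ka$. In the weakly degenerate case $K\in[0,1)$, and $\mathbf Cy=0$ means $y(0)=y(1)=0$. In the strongly degenerate case $K\in[1,2)$, $a\in C^1([0,1])$, and $\mathbf Cy=0$ means $(ay_x)(0)=y(1)=0$. In this second case $a(x)/x^\vartheta$ is also nondecreasing near $0$, for some $\vartheta\in(1,K]$ if $K>1$ and some $\vartheta\in(0,1)$ if $K=1$.
\item[(H2)] $\Omega\subset\R^N$ is a smooth bounded connected open set, and $\M=\Delta$ with the Dirichlet condition.
\end{enumerate}
In both cases $-\M$ is positive and self-adjoint with compact resolvent. Let $(\Phi_p)_{p\ge1}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_p\to\infty$. For a square matrix $M$ of size $j$ we write $[M|B]=(M^{j-1}B,\dots,MB,B)$.

For $E=0$, null controllability is equivalent to the Kalman condition
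\begin{equation}\label{K}\tag{K}
\rank[L_p|B]=n\quad\text{for all }p\ge1,\qquad L_p=-\lambda_p\D+A .
\end{equation}
This is due to Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} under (H2), and to Ait Benhassi, Fadili and Maniar \cite{AFM} under (H1). The theory has been extended to non-diagonalizable diffusion matrices \cite{LZ,AFM2}, to measurable control sets \cite{CL}, and to matrices depending on time alone \cite{ABDG2,ALL}. These results use the fact that the coupling commutes with $\M$, which is lost as soon as $E$ depends on $x$.

Much less is known for couplings that depend on $(t,x)$; see the survey \cite{survey}. Bounded coefficients are allowed in cascade systems with a sign condition \cite{GBdT,FM}, but the zeros of the cascade must then be exact. Without that structure there are sufficient conditions for three equations \cite{BCGT,Mauffrey}, and conditions involving derivatives of the coefficients \cite{DL1,DL2}. In \cite{DL2} one also finds a system of two equations, with a first order coupling acting in $\omega$, that is not approximately controllable.

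These works leave a basic question open: does the Kalman theorem tolerate a small error in the coupling? In finite dimension it does, because the Gramian depends continuously on the coefficients. For \eqref{syst} we show that the answer is decided by a second rank condition,
\begin{equation}\label{R}\tag{R}
\rank\left[\begin{pmatrix}\D&0\\A&\D\end{pmatrix}\Bigg|\begin{pmatrix}B&0\\0&B\end{pmatrix}\right]=n+\rank[\D|B].
\end{equation}
It involves neither $\M$ nor $\omega$ nor $T$. To give its Hautus form, set $\cN=\ker B^*\subset\CC^n$ and, for each eigenvalue $d$ of $\D$,
\begin{equation}\label{Wd}
\cN_d=\cN\cap\ker(\D^*-d),\qquad
\cW_d=\big\{u\in\cN_d:\ A^*u\in\cN_d+(\D^*-d)\cN\big\}.
\end{equation}
By Proposition \ref{alg} below, \eqref{R} holds if and only if every $\cW_d$ is zero.

The adjoint of \eqref{syst} is
\begin{equation}\label{adj}
\cL\varphi+E^*\varphi=0\ \text{ in }Q,\qquad \mathbf C\varphi=0\ \text{ on }\Sigma,\qquad\varphi(T)\in L^2(\Omega)^n,
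\end{equation}
where $\cL=\partial_t+\D^*\M+A^*$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_O$ for the $L^2$ norm on a space-time set $O$. By duality, \eqref{syst} is null controllable with cost $C$, that is, with $\|v\|_{Q_\omega}\le C\|Y_0\|$, exactly when all solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\|\varphi(0)\|\le C\|B^*\varphi\|_{Q_\omega}.
\end{equation}
Our negative results require that
\begin{equation}\label{G}
\text{the convex hull of }\overline\omega\text{ is contained in }\Omega .
\end{equation}
If $\Omega$ is convex, in particular under (H1), this just says $\overline\omega\subset\Omega$. We can now state the main theorem.

\begin{theorem}\label{main}
Assume \eqref{diag}, \eqref{G}, and {\rm(H1)} or {\rm(H2)}. For any $T>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\eps>0$ such that \eqref{syst} is null controllable at time $T$ for every $E\in L^\infty(Q;\CC^{n\times n})$ with $\|E\|_\infty\le\eps$.
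\item[(b)] The same holds with a cost independent of $E$.
\item[(c)] Conditions \eqref{K} and \eqref{R} hold.
\item[(d)] There is $c>0$ such that $\big|[\D-\lambda_p^{-1}A|B]^*u\big|\ge c\lambda_p^{-1}|u|$ for all $p\ge1$ and $u\in\CC^n$.
\end{enumerate}
The implication {\rm(c)}$\Rightarrow${\rm(b)} does not need \eqref{G}.
\end{theorem}

In \cite{ABDG,AFM} the Kalman operator is inverted with a loss of finitely many powers of $\M$, and the size of the loss plays no role. Condition (d) gives it one: controllability is robust exactly when the Kalman operator, with its blocks normalized to order zero, loses at most one power of $\M$.

When \eqref{R} fails, smallness of any number of derivatives of $E$ does not help.

\begin{theorem}\label{instab}
Assume \eqref{diag}, \eqref{G}, and {\rm(H1)} or {\rm(H2)}, and suppose that \eqref{R} fails. For every $\eps>0$ there is a continuous $E:[0,\infty)\times\overline\Omega\to\CC^{n\times n}$, vanishing near $\partial\Omega$ and with $|E|\le\eps$, such that \eqref{syst} is neither null nor approximately controllable at any time $T>0$. Moreover:
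\begin{enumerate}
\item under {\rm(H2)}, or if $a\in C^\infty((0,1])$, then for any given $l$ one can take $E$ of class $C^\infty$ with all derivatives of order at most $l$ bounded by $\eps$;
\item if $\dim\cW_d\ge2$ for some $d$, one can in addition take $E$ real.
\end{enumerate}
\end{theorem}

The uniform cost in Theorem \ref{main} gives a global nonlinear result, with no structure imposed on the nonlinear coupling.

\begin{corollary}\label{semi}
Assume \eqref{diag}, {\rm(H1)} or {\rm(H2)}, \eqref{K} and \eqref{R}, and let $\eps$ be given by Theorem {\rm\ref{main}(b)}. Let $\mathbf f:Q\times\R^n\to\R^n$ be measurable and $C^1$ in its last variable, with $\mathbf f(\cdot,\cdot,0)\in L^2(Q)^n$ and $|\partial_Y\mathbf f|\le\eps$. Consider
\[
\partial_tY=(\D\M+A)Y+\mathbf f(t,x,Y)+Bv\mathbf 1_\omega,\qquad\mathbf CY=0 .
\]
For every $Y_0\in L^2(\Omega;\R^n)$ and every uncontrolled solution $\overline Y$, some control steers $Y_0$ to $\overline Y(T)$ at time $T$.
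\end{corollary}

The criterion is easy to apply. If $\Ran B$ is invariant under $\D$, then $\cN_d+(\D^*-d)\cN=\cN$, so that $\cW_d=\cN_d\cap\ker(B^*A^*)$. This gives the first three examples below.
\begin{itemize}
\item For $\D=dI_n$, condition (c) is $\rank(B,AB)=n$: only two blocks of the Kalman matrix count. With one control and $n\ge4$, Theorem \ref{instab} applies to every $A$, with a real perturbation.
\item If $\D$ is diagonal, $B=e_1$ and $a_{j1}=0$ for some $j\ge2$, then \eqref{R} fails. This covers every constant cascade of three or more equations with one control. Hence the exact zeros required in \cite{GBdT,FM} cannot be replaced by small complex entries.
\item If $\D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_2,\dots,d_n$ distinct and $B=e_1$, then \eqref{R} means $a_{j1}\ne0$ for all $j\ge2$. With \eqref{K}, one control then drives any number of equations robustly.
\item If $\rank[\D|B]=n$, all $\cN_d$ vanish and \eqref{R} holds for every $A$.
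\end{itemize}
We do not settle the necessity of \eqref{R} without \eqref{G}. Nor do we settle it for real perturbations when $\max_d\dim\cW_d=1$, apart from the case in Remark \ref{realconst}.

Let us describe the proofs. The reduction to a scalar equation of order $2n$, used in \cite{ABDG,AFM}, would differentiate $E$. We perform an algebraic elimination only after a blow-up, where $E$ disappears in the limit. It shows that a poorly observed solution is close to a polynomial in time on each small parabolic box in $Q_\omega$, and therefore cannot decay very fast. The combination of blow-up and absorption is borrowed from Simon's proof of the Schauder estimates \cite{Simon}. For Theorem \ref{instab} we build a solution whose frequency tends to infinity with time. Each mode dominates too briefly for a long chain of couplings to reveal it. Passing through a sequence of modes, and reading the coefficients off the solution, goes back to the counterexamples of Pli\'s \cite{Plis} and Meshkov \cite{Meshkov}. Saddle point analysis of superposed modes was used against observability by Koenig \cite{Koenig}.

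Section 2 contains the algebra. Section 3 gives the estimates for the adjoint system, and Section 4 the construction behind Theorem \ref{instab}. Theorem \ref{main} and Corollary \ref{semi} are proved in Section 5. The letters $c,C$ denote positive constants, not necessarily the same at each occurrence.

\section{The rank condition and some algebraic tools}

Put $q=2n-1$ and, for real $h$,
\[
\mathsf K(h)=\big((\D+hA)^qB,\dots,(\D+hA)B,B\big)=\mathsf K_0+h\mathsf K_1+O(h^2).
\]

\begin{proposition}\label{alg}
Each of the following statements implies the others.
\begin{enumerate}
\item Condition \eqref{R} holds.
\item There are matrices $X,X'$ such that $\mathsf K(h)(X+hX')=hI_n+O(h^2)$.
\item The inequality in Theorem {\rm\ref{main}(d)} holds for some $c>0$ and all large $p$.
\item $\cW_d=\{0\}$ for every eigenvalue $d$ of $\D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to the order of its columns, the Kalman matrix on the left of \eqref{R} is
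\[
\widehat{\mathsf K}=\begin{pmatrix}\mathsf K_0&0\\\mathsf K_1&\mathsf K_0\end{pmatrix}.
\]
The first projection maps its range onto $\Ran\mathsf K_0=\Ran[\D|B]$. Thus \eqref{R} says that $\Ran\widehat{\mathsf K}\supset\{0\}\times\CC^n$. This is the solvability of $\mathsf K_0X=0$, $\mathsf K_1X+\mathsf K_0X'=I_n$, which is (2). Taking orthogonal complements, it also says that
\begin{equation}\label{U}
u=0\quad\text{for every }(z,u)\in\mathcal U:=\ker\widehat{\mathsf K}^*.
\end{equation}

If (2) holds, $\mathsf K(h)$ has a right inverse of norm $O(1/|h|)$ for small $h\ne0$. The Cayley--Hamilton theorem gives $|\mathsf K(h)^*u|\le C|[\D+hA|B]^*u|$, and (3) follows with $h=-1/\lambda_p$. Conversely, if $(z,u)\in\mathcal U$ then $\mathsf K(h)^*(u+hz)=O(h^2)$. So (3) implies \eqref{U}.

Finally, $\mathcal U$ is the largest subspace of $\cN\times\cN$ invariant under
\[
\widehat\D^*(z,u)=(\D^*z+A^*u,\D^*u).
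\]
If \eqref{U} fails, $\mathcal U$ contains a generalized eigenvector $(z,u)$ of $\widehat\D^*$ with $u\neq0$, say for the eigenvalue $d$. By \eqref{diag}, $u\in\cN_d$. Then $(\widehat\D^*-d)(z,u)=(w,0)$ with $w=(\D^*-d)z+A^*u$. This vector lies in $\mathcal U$ and in the same generalized eigenspace. Hence $w\in\cN_d$ and $u\in\cW_d$. Conversely, let $0\ne u\in\cW_d$ and write $A^*u=w-(\D^*-d)z$ with $w\in\cN_d$, $z\in\cN$. The span of $(z,u)$ and $(w,0)$ is an invariant subspace of $\cN\times\cN$, so \eqref{U} fails.
\end{proof}

We shall use \eqref{R} through the following identity. The important point is that its left side contains only the first power of $h$.

\begin{lemma}\label{poly}
Assume \eqref{R}. There are matrix polynomials $P_1,P_2,P_3$ in the scalar variables $(\tau,\mu,h)$ such that
\begin{equation}\label{bezout}
h\mu^qI_n=P_1\,(\tau+\mu\D^*+hA^*)+P_2B^*+h^2P_3 .
\end{equation}
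\end{lemma}

\begin{proof}
The adjoint of Proposition \ref{alg}(2) has the form
\[
\sum_{j=0}^q(X_j+hX_j')B^*(\D^*+hA^*)^j=hI_n+h^2P(h),\qquad\deg P\le q-1 .
\]
Replace $h$ by $h/\mu$ and multiply by $\mu^{q+1}$. With $H=\mu\D^*+hA^*$ we get
\[
\sum_{j=0}^q\mu^{q-j}(\mu X_j+hX'_j)B^*H^j=h\mu^qI_n+h^2\mu^{q-1}P(h/\mu).
\]
It remains to note that $H^j-(-\tau)^j$ is a polynomial multiple of $\tau+H$.
\end{proof}

Condition \eqref{K} will enter the estimates only through a uniqueness property of the unperturbed system. This property follows from \cite{ABDG,AFM}. We include a short proof, in the manner of Fattorini \cite{Fattorini}.

\begin{lemma}\label{ucp}
Assume \eqref{K}. If $\varphi$ solves \eqref{adj} with $E=0$ on a time interval $(0,t_1)$, and $B^*\varphi=0$ in $(0,t_1)\times\omega$, then $\varphi=0$.
\end{lemma}

\begin{proof}
Write $\varphi(t_1-s)=\sum_pe^{sL_p^*}c_p\Phi_p$. The series is analytic in $s>0$, so its image under $B^*$ vanishes in $\omega$ for all $s>0$. The Laplace transform gives
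\[
\sum_pf_p(z)\Phi_p=0\ \text{ in }\omega,\qquad f_p(z)=B^*(z-L_p^*)^{-1}c_p,
\]
for large $\re z$. As $p\to\infty$, $(z-L_p^*)^{-1}=O(1/\lambda_p)$ locally uniformly in $z$. The series is therefore meromorphic in $\CC$, and a given point is a pole of only finitely many $f_p$. Any finite set of the $\Phi_p$ is linearly independent on $\omega$: polynomials in $\M$ separate the eigenvalues, and an eigenfunction cannot vanish on $\omega$. Hence no $f_p$ has a pole, and $f_p=0$. This means $[L_p|B]^*c_p=0$, so $c_p=0$.
\end{proof}

\section{Carleman estimates and local estimates}

In this section $\varphi$ solves \eqref{adj} with $\|E\|_\infty\le1$, and no constant depends on $\varphi$ or $E$. Let $\mathcal V$ be the form domain of $\M$, which is compactly embedded in $L^2(\Omega)$. After diagonalizing $\D$, the energy inequality gives, for $0<t_1\le T$,
\begin{equation}\label{energy}
\sup_{0\le t\le t_1}\|\varphi(t)\|+\|\varphi\|_{L^2(0,t_1;\mathcal V)}+\|\partial_t\varphi\|_{L^2(0,t_1;\mathcal V')}\le C\|\varphi(t_1)\|.
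\end{equation}

\subsection{Observation of all the components}
We recall two scalar Carleman estimates. Let $\theta(t)=1/(t(T-t))$, and let $d$ be any eigenvalue of $\D$.

The first is due to Fursikov and Imanuvilov \cite{FI}; see \cite{IY} for Lipschitz coefficients. Take $O=\Omega$ under (H2), or $O=(\alpha,1)$ with $\alpha>0$ under (H1). Let $O_0\Subset O$ be open and nonempty. There is a negative $\psi\in C^2(\overline O)$ such that, for large $s$ and for $z$ vanishing on $\partial O$,
\begin{equation}\label{FI}
\int_0^T\!\!\int_O(s\theta)^3e^{2s\theta\psi}|z|^2\le C\int_0^T\!\!\int_Oe^{2s\theta\psi}|z_t+d\M z|^2+C\int_0^T\!\!\int_{O_0}(s\theta)^3e^{2s\theta\psi}|z|^2 .
\end{equation}

The second is due to Alabau-Boussouira, Cannarsa and Fragnelli \cite{ACF}. Under (H1) let $\Theta=\theta^4$ and $\psi_a(x)=c_1(\int_0^xy\,a(y)^{-1}dy-c_2)<0$, with suitable $c_1,c_2>0$. For large $s$, and for $z$ satisfying the boundary condition at $0$ and vanishing near $x=1$,
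\begin{equation}\label{ACF}
\iint_Q\Big(s\Theta a|z_x|^2+(s\Theta)^3\frac{x^2}a|z|^2\Big)e^{2s\Theta\psi_a}\le C\iint_Q|z_t+d\M z|^2e^{2s\Theta\psi_a}.
\end{equation}
The case $d\ne1$ follows from $d=1$ by a dilation of time, which only multiplies $s$ by a constant.

\begin{proposition}\label{full}
Let $\omega_0\Subset\Omega$ be open and nonempty.
\begin{enumerate}
\item Under {\rm(H1)}, for $0\le t_1<t_2\le T$ there is $C$ such that $\|\varphi(t_1)\|\le C\|\varphi\|_{(t_1,t_2)\times\omega_0}$.
\item Under {\rm(H2)}, there is a weight $\varrho=\theta^{3/2}e^{s\theta\psi}$, with $s>0$ fixed, such that $\|\varrho\varphi\|_Q\le C\|\varrho\varphi\|_{Q_{\omega_0}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\D$ is diagonal and, by density, that the final datum is in $\mathcal V^n$. For (2), apply \eqref{FI} to each component and absorb the coupling terms by taking $s$ large.

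For (1) we use the usual splitting, as in \cite{AAHM}. We may take $(t_1,t_2)=(0,T)$ and $\omega_0=(\alpha,\beta)$. Choose $\alpha<\alpha'<\beta'<\beta$ and a smooth $\xi$ equal to $1$ on $[0,\alpha']$ and to $0$ on $[\beta',1]$. Both $\xi\varphi$ and $(1-\xi)\varphi$ satisfy the system in \eqref{adj}, up to first order terms in $\varphi$ supported in $[\alpha',\beta']$. Apply \eqref{ACF} to $\xi\varphi$, and \eqref{FI} with $O_0\Subset(\alpha,\alpha')$ to $(1-\xi)\varphi$. If $w(1)=0$, integration by parts gives
\[
\|w\|^2\le2\|\sqrt a\,w_x\|\,\|xw/\sqrt a\|.
\]
With $w=ze^{s\Theta\psi_a}$, this shows that the left side of \eqref{ACF} dominates $c\iint_Q(s\Theta)^2e^{2s\Theta\psi_a}|z|^2$. So the coupling terms are absorbed in each of the two estimates separately. The weights vanish to infinite order at $t=0,T$, and we obtain
\[
\int_{T/4}^{3T/4}\|\varphi(t)\|^2dt\le C\int_0^T\!\!\int_{\alpha'}^{\beta'}\theta^{-2}\big(|\varphi|^2+|\varphi_x|^2\big)\le C\|\varphi\|^2_{Q_{\omega_0}}.
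\]
The last step is Caccioppoli's inequality. We conclude by \eqref{energy}.
\end{proof}

\subsection{An estimate on small boxes}
A box is a product of bounded open intervals in $\R\times\R^N$, with $N=1$ under (H1). Given a box $\cR$, a point $X\in\R\times\R^N$ and $\ell>0$, we write
\[
\cR_{X,\ell}=X+\{(\ell^2t,\ell x):(t,x)\in\cR\}.
\]

\begin{lemma}\label{box}
Assume \eqref{R} and let $\omega_1\Subset\Omega$. Let $\cR,\cR'\Subset\cR''$ be boxes; if $N\ge2$, assume that $\cR$ and $\cR'$ have the same projection on $\R^N$. There is $C_0$ with the following property. For every $\delta>0$ there are $\eps_\delta,\ell_\delta,C_\delta>0$ such that
\begin{equation}\label{doubling}
\|\varphi\|_{\cR_{X,\ell}}\le C_0\|\varphi\|_{\cR'_{X,\ell}}+\delta\|\varphi\|_{\cR''_{X,\ell}}+C_\delta\ell^{-2}\|B^*\varphi\|_{\cR''_{X,\ell}}
\end{equation}
whenever $\|E\|_\infty\le\eps_\delta$, $\ell\le\ell_\delta$ and $\cR''_{X,\ell}\subset Q_{\omega_1}$.
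\end{lemma}

\begin{proof}
There is $C_0$ such that
\begin{equation}\label{C0}
\|u\|_\cR\le C_0\|u\|_{\cR'}\quad\text{for all }u\in L^2(\cR'')^n\text{ with }\partial_t^qu=\Delta^qu=0 .
\end{equation}
Indeed, for $N=1$ these $u$ form a finite dimensional space of polynomials. For $N\ge2$ we use that $u(\cdot,x)$ is a polynomial of degree less than $q$ for almost every $x$.

\smallskip\noindent\textbf{Step 1: blow-up.}
Suppose that for some $\delta$ the conclusion fails with $\eps_\delta=\ell_\delta=1/j$ and $C_\delta=j$, for every $j$. Let $\ell_j$ be the scale of a counterexample, and put $h_j=\ell_j^2$. After rescaling and normalizing, we get functions $u_j$ on $\cR''$ with
\begin{equation}\label{contra}
\|u_j\|_{\cR''}=1,\qquad\|u_j\|_\cR>C_0\|u_j\|_{\cR'}+\delta+jh_j^{-1}\|B^*u_j\|_{\cR''}.
\end{equation}
They satisfy
\begin{equation}\label{resc}
(\partial_t+\D^*\M_j+h_jA^*)u_j=h_jf_j,\qquad B^*u_j=h_jg_j,\qquad f_j,g_j\to0\text{ in }L^2(\cR'').
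\end{equation}
Here $\M_j=\operatorname{div}(a_j\nabla)$. Under (H2), $a_j=1$. Under (H1), $a_j$ is the rescaled coefficient, extended by constants outside the spatial side of $\cR''$. Along a subsequence, $a_j$ converges uniformly to a constant $a_\infty>0$. By Caccioppoli's inequality and the Aubin--Lions lemma, a further subsequence of $(u_j)$ converges in $L^2_{loc}(\cR'')$ to some $u\in L^2(\cR'')^n$, and
\begin{equation}\label{limit}
\partial_tu+a_\infty\D^*\Delta u=0,\qquad\|u\|_\cR\ge C_0\|u\|_{\cR'}+\delta .
\end{equation}

\smallskip\noindent\textbf{Step 2: elimination.}
We claim that $\Delta^qu=0$. Since $a_j$ need not be smooth, we use test functions adapted to $\M_j$, regarded as a self-adjoint operator on $L^2(\R^N)$. Let $\zeta\in C_c^\infty(\cR'')$ be scalar, and let $\gamma\in C_c^\infty(\R)$ be an even mollifier with small support. Set
\[
\zeta_j=\int_\R\gamma(s)\cos\big(s\sqrt{-\M_j}\big)\zeta\,ds=\widehat\gamma\big(\sqrt{-\M_j}\big)\zeta,\qquad
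\zeta_\infty=\widehat\gamma\big(\sqrt{-a_\infty\Delta}\big)\zeta .
\]
By finite speed of propagation, the $\zeta_j$ are supported in a fixed compact subset of $\cR''$. Each $\partial_t^i\M_j^l\zeta_j$ belongs to $H^1$, so it can be used to test \eqref{resc}. It converges in $L^2$ to $\partial_t^i(a_\infty\Delta)^l\zeta_\infty$, because $\M_j\to a_\infty\Delta$ in the resolvent sense and $\lambda^l\widehat\gamma(\sqrt\lambda)$ is bounded and continuous.

Let $Z_{i,j}$ be the matrix function $P_i(-\partial_t,\M_j,h_j)\zeta_j$. These functions are bounded in $L^2$. From \eqref{bezout} and \eqref{resc} we get, after division by $h_j$,
\[
\iint(\M_j^q\zeta_j)u_j=\iint\big(Z_{1,j}f_j+Z_{2,j}g_j+h_jZ_{3,j}u_j\big)\longrightarrow0 .
\]
Hence $\iint(\Delta^q\zeta_\infty)u=0$. Letting $\gamma$ tend to the Dirac mass proves the claim.

The equation in \eqref{limit} now gives $\partial_t^qu=0$. So the inequality in \eqref{limit} contradicts \eqref{C0}.
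\end{proof}

\subsection{Observability up to a compact term}

\begin{theorem}\label{relaxed}
Assume \eqref{R}. There are $\eps_1>0$, $t_1\in(0,T)$ and $C$ such that, if $\|E\|_\infty\le\eps_1$,
\begin{equation}\label{rel}
\|\varphi(t_1)\|\le C\big(\|\varphi\|_{(0,t_1)\times\Omega}+\|B^*\varphi\|_{Q_\omega}\big).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Case (H1).} Let $\omega_1=(\alpha,\beta)\Subset\omega$, and put
\[
O_\ell=(\ell^2,T-\ell^2)\times(\alpha+\ell,\beta-\ell),\qquad J(\ell)=\|\varphi\|_{O_\ell}.
\]
Take $\cR=(-4,4)\times(-2,2)$, $\cR'=(-1,1)^2$ and $\cR''=(-\frac92,\frac92)\times(-\frac52,\frac52)$. If $\cR_{X,\ell}\subset O_\ell$, then $\cR'_{X,\ell}\subset O_{2\ell}$ and $\cR''_{X,\ell}\subset O_{\ell/2}$. For small $\ell$, the set $O_\ell$ is covered by such boxes $\cR_{X,\ell}$, with an absolute bound on the overlap of the $\cR''_{X,\ell}$. Squaring \eqref{doubling} and summing, we obtain, after decreasing $\ell_\delta$ if necessary,
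\[
J(\ell)\le C_1J(2\ell)+C_1\delta J(\ell/2)+C_1C_\delta\ell^{-2}\|B^*\varphi\|_{Q_\omega},\qquad\ell\le\ell_\delta .
\]
The constant $C_1$ does not depend on $\delta$. Fix $\nu\ge2$ with $2^\nu\ge4C_1$, and then $\delta$ with $2^\nu C_1\delta\le\frac14$. Let $\eps_1=\min(1,\eps_\delta)$. The number $J^*=\sup_{\ell\le\ell_\delta}\ell^\nu J(\ell)$ is finite. For $\ell\le\ell_\delta/2$ we have
\[
\ell^\nu J(\ell)\le\tfrac12J^*+C\|B^*\varphi\|_{Q_\omega},
\]
while $J(\ell)\le J(\ell_\delta/2)$ for larger $\ell$. Therefore $J^*\le C(J(\ell_\delta/2)+\|B^*\varphi\|_{Q_\omega})$.

Set $t_1=T-\ell_\delta^2/4$, so that $J(\ell_\delta/2)\le\|\varphi\|_{(0,t_1)\times\Omega}$. Proposition \ref{full}(1), with $t_2=T-\ell_\delta^2/16$, gives $\|\varphi(t_1)\|\le CJ(\ell_\delta/4)\le CJ^*$. This proves \eqref{rel}.

\smallskip\noindent\textbf{Case (H2).} Let $\omega_0\Subset\omega_1\Subset\omega$, and let $\varrho$ be given by Proposition \ref{full}(2). Take $\cR=(0,1)^{1+N}$, $\cR'=(-2,-1)\times(0,1)^N$ and $\cR''=(-3,3)^{1+N}$. Given $M\ge1$ and $t_1<T$, define
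\[
\ell_i=M(T-t_i),\qquad t_{i+1}=t_i+\ell_i^2\qquad(i\ge1).
\]
Cover each $(t_i,t_{i+1})\times\omega_0$, up to a null set, by a grid of boxes $\cR_{X,\ell_i}$. Let $T-t_1$ be small enough in terms of $M$ and $\delta$. Then $t_i\uparrow T$, $\ell_i\le\ell_\delta$, and the boxes $\cR''_{X,\ell_i}$ lie in $Q_{\omega_1}$. On such a box $T-t$ is within a factor $2$ of $T-t_i$. Hence their overlap is bounded in terms of $N$, and on each of them
\[
-\frac C{(T-t_i)^2}\le\partial_t\log\varrho\le-\frac c{(T-t_i)^2},\qquad|\nabla\log\varrho|\le\frac C{T-t_i},
\]
with $c,C$ independent of $M$ and $\delta$. It follows that
\[
\sup_{\cR_{X,\ell_i}}\varrho\le e^{CM-cM^2}\inf_{\cR'_{X,\ell_i}}\varrho,\qquad
\sup_{\cR_{X,\ell_i}}\varrho\le e^{CM^2}\inf_{\cR''_{X,\ell_i}}\varrho .
\]
Multiply \eqref{doubling} by this supremum, square, and sum. Since $\varrho/(T-t)^2$ is bounded,
\[
\|\varrho\varphi\|_{(t_1,T)\times\omega_0}\le C\big(e^{CM-cM^2}+\delta e^{CM^2}\big)\|\varrho\varphi\|_Q+C_{M,\delta}\|B^*\varphi\|_{Q_\omega}.
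\]
Choose first $M$ large, then $\delta$ small, then $t_1$, and let $\eps_1=\min(1,\eps_\delta)$. The first term on the right is absorbed by means of Proposition \ref{full}(2). Thus $\|\varrho\varphi\|_Q$ is bounded by the right side of \eqref{rel}. Finally, $\|\varphi(t_1)\|\le C\|\varrho\varphi\|_Q$ by \eqref{energy}.
\end{proof}

\section{Invisible solutions of the adjoint system}

In this section \eqref{G} holds and \eqref{R} fails, so $\cW_d\ne\{0\}$ for some $d$. A dilation of time divides $\D$ and $A$ by $d$, and we may assume $d=1$. Choose
\begin{equation}\label{triple}
0\ne u_0\in\cW_1,\quad u_1\in\cN_1,\quad u_2\in\cN\qquad\text{with}\qquad A^*u_0+u_1=(\D^*-I)u_2 .
\end{equation}
By the \emph{smooth case} we mean (H2), or (H1) with $a\in C^\infty((0,1])$.

Fix an open set $U$ with $\omega\Subset U\Subset\Omega$, and $\chi\in C_c^\infty(U)$ equal to $1$ on $\omega$. Under (H2), condition \eqref{G} lets us arrange that $U\Subset\Omega'\setminus\{x_0\}$, where $\Omega'\Subset\Omega$ is convex and open and $x_0\in\Omega'$. Let $k_0$ be large, with $k_0^2\notin\{\lambda_p\}$. For $\re k\ge k_0$ set
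\[
\ft(k)=\log\log\log k,\qquad\Lambda(k)=\frac1{k\ft'(k)}=\log k\,\log\log k .
\]
This choice is made so that $\ft(k)\to\infty$, while $e^{-c\Lambda(k)}$ decays faster than any power of $k$, as $k\to+\infty$.

\subsection{Solutions of the stationary equation}
Under (H1), let $\zeta$ be a smooth real function equal to $0$ near $0$ and to $1$ near $1$, and put
\[
y(\cdot,k)=\zeta+(-\M-k^2)^{-1}\big((a\zeta')'+k^2\zeta\big),\qquad r(x)=\int_x^1a^{-1/2}.
\]
Under (H2), put
\[
y(\cdot,k)=k^{(3-N)/2}(-\Delta-k^2)^{-1}\delta_{x_0},\qquad r(x)=|x-x_0|.
\]
In both cases $\M y=-k^2y$ near $\overline U$ and $y(x,\bar k)=\overline{y(x,k)}$. The function $y$ is holomorphic in $k$ away from the points $\sqrt{\lambda_p}$. Where $\re k=k_0$ or $|\im k|\ge1$, the point $k^2$ stays at a positive distance from the spectrum. By interior regularity, $y$ and $\nabla y$ are then bounded on $U$ by a power of $|k|$. In the smooth case so is every derivative of $y$ in $x$.

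\begin{lemma}\label{wkb}
Write $y=e^{ikr}b$ and $\nabla y=ke^{ikr}\tilde b$. Fix $0<c<C$ and let $k\to\infty$ with $\re k\ge k_0$ and $c\Lambda(|k|)\le\im k\le C\Lambda(|k|)$. Then, on $\overline U$, the function $\tilde b$ stays bounded and $b$ converges uniformly to a continuous function $b_0$ without zeros. In the smooth case $b$ has an asymptotic expansion $\sum_{j\ge0}b_j(x)k^{-j}$ in $C^\infty(\overline U)$.
\end{lemma}

\begin{proof}
Let $\eta=\im k$.

\smallskip\noindent\textbf{Case (H1).} In the variable $r$ the equation is $y_{rr}+2gy_r+k^2y=0$, where $g=\frac14\partial_r\log a$ is continuous, and $y=1$ at $r=0$. Set $y_\pm=\frac12(y\pm y_r/(ik))$. The boundary condition at $x=0$ gives $\sqrt a\,\bar yy_r=\int_0^x(k^2|y|^2-a|y_x|^2)$. Hence
\[
\sqrt a\,(|y_+|^2-|y_-|^2)=\eta\int_0^x\big(|y|^2+|k|^{-2}a|y_x|^2\big)>0 .
\]
So $R=y_-/y_+$ satisfies $|R|<1$, whatever the degeneracy of $a$. A direct computation gives
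\begin{equation}\label{ric}
R_r=-2ikR+g(1-R^2),\qquad(y_+)_r=\big(ik-g(1-R)\big)y_+ .
\end{equation}
Fix $r_1=\max_{\overline U}r$ and some $r_2>r_1$ in $r((0,1))$. Integrating the first equation backward from $r_2$ gives $|R|\le e^{-2\eta(r_2-r_1)}+C/\eta$ on $[0,r_1]$. The second equation gives
\begin{equation}\label{bform}
b=\frac{1+R(r)}{1+R(0)}\exp\Big(-\int_0^rg(1-R)\Big),\qquad y_r=ik\,\frac{1-R}{1+R}\,y .
\end{equation}
The first assertions follow, with $b_0=(a(1)/a(x))^{1/4}$.

In the smooth case, for any $J$ we can solve recursively for $R^J=\sum_{j=1}^JR_j(r)k^{-j}$ satisfying the first equation of \eqref{ric} up to $O(|k|^{-J})$. The difference $e=R-R^J$ satisfies
\[
e_r=\big(-2ik-g(R+R^J)\big)e+O(|k|^{-J}).
\]
Thus $|e|\le C\exp(-2\eta(r_2-r_1))+C|k|^{-J}\le C|k|^{-J}$ on $[0,r_1]$. By the equation, each derivative in $r$ costs at most one power of $k$. Since $J$ is arbitrary, $R$ has an expansion in $C^\infty$, and so has $b$ by \eqref{bform}.

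\smallskip\noindent\textbf{Case (H2).} Let $G_0=\frac i4(k/2\pi r)^{N/2-1}H^{(1)}_{N/2-1}(kr)$ be the decaying fundamental solution of $-\Delta-k^2$ with pole $x_0$. By the classical expansion of the Hankel function, $k^{(3-N)/2}e^{-ikr}G_0$ has an expansion of the required form, with $b_0$ a nonzero multiple of $r^{(1-N)/2}$. Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$. Then
\[
(-\Delta-k^2)^{-1}\delta_{x_0}=\zeta G_0+e,\qquad e=(-\Delta-k^2)^{-1}[\Delta,\zeta]G_0 .
\]
Use the formula $(-\Delta-k^2)^{-1}=\frac ik\int_0^\infty\exp(iks)\cos(s\sqrt{-\Delta})\,ds$ and finite speed of propagation. They show that the resolvent, localized between two sets at distance $s$, has $L^2$ norm at most $\exp(-\eta s)$. By convexity of $\Omega'$ and compactness, there is $c'>0$ such that
\[
|x-x'|+|x'-x_0|\ge r(x)+2c'\qquad\text{for }x\in\overline U,\ x'\in\supp\nabla\zeta .
\]
Split $\supp\nabla\zeta$ into finitely many small pieces, and apply interior regularity on a small ball around $x$. Every derivative of $e$ at $x\in\overline U$ is then $O(|k|^C\exp(-\eta(r(x)+c')))$. So $e$ does not contribute to the expansion.
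\end{proof}

\subsection{A wave packet of increasing frequency}
Define
\[
F(t,k)=k^2t-\int_{k_0}^k2z\,\ft(z)\,dz,\qquad\sigma=t-\ft(k),\qquad\text{so that}\quad\partial_kF=2k\sigma .
\]
We call \emph{amplitude} a function $Z(\sigma,k^{-2})$, where $Z(\sigma,z)$ is holomorphic for $\sigma\in\CC$, $|z|<2k_0^{-2}$, and is bounded by $Ce^{C|\sigma|}$. Let $r_0=\frac12\min_{\overline U}r>0$. Let $\Gamma$ be the boundary of the half-strip $\{\re k\ge k_0,\ |\im k|\le1\}$, with its upper side oriented to the right. Set
\[
\cI[Z](t,x)=\int_\Gamma e^{F(t,k)-ikr_0}\,y(x,k)\,Z\,dk .
\]
Since $\ft(k)\to\infty$, we have $\re F\le-|k|^2$ for large $k$ in any horizontal half-strip, locally uniformly in $t$. So the integral converges, also with extra powers of $k$, and may be differentiated. We claim that
\begin{equation}\label{domain}
\cI[Z]\in C^\infty(\R;D(\M)),\qquad\M\cI[Z]=-\cI[k^2Z].
\end{equation}
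Under (H1), the term $\zeta$ in $y$ contributes nothing by Cauchy's theorem, and $y-\zeta\in D(\M)$. Under (H2), $(\Delta+k^2)y=-k^{(3-N)/2}\delta_{x_0}$ contributes nothing for the same reason. The identity in \eqref{domain} thus holds in a space of negative order in the scale of the Dirichlet Laplacian, and iterating it gives the regularity.

The function $F(t,\cdot)$ has a critical point at $\kappa=\kappa(t)=\exp\exp\exp t$. From now on $\Lambda$ stands for $\Lambda(\kappa(t))$, so that $\kappa'=\Lambda\kappa$. Put $\rho=r-r_0\ge r_0$ and
\[
S(t,x)=F(t,\kappa)+i\kappa\rho-\tfrac14\Lambda\rho^2+\tfrac12\log\Lambda .
\]
We write $f=\cO(\kappa^s)$ if $|f|\le C\kappa^s\Lambda^C$ on $U$ for large $t$. In the smooth case this notation also requires a bound of the same form for every derivative of $f$ in $(t,x)$, with $C$ depending on the derivative.

\begin{lemma}\label{saddle}
For every amplitude $Z$ and all integers $j,l\ge0$,
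\[
e^{-S}\cI[\sigma^jk^{-2l}Z]=\cO\big(\kappa^{-\frac34j-2l}\big),\qquad
e^{-S}\nabla\cI[\sigma^jk^{-2l}Z]=\cO\big(\kappa^{1-\frac34j-2l}\big).
\]
Moreover $e^{-S}\cI[1]\to\sqrt\pi\,b_0$ uniformly on $U$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $\eta=\Lambda\rho/2$. Replace $\Gamma$ by the boundary of $\{\re k\ge k_0,\ |\im k|\le\eta\}$; no pole is crossed.

\smallskip\noindent\textbf{Step 1: the main segment.}
This is the set of $k=\kappa+w$ with $w=\xi+i\eta$ and $|\xi|\le\kappa^{1/4}$. Since $t=\ft(\kappa)$, Taylor's formula gives
\[
F(t,\kappa+w)-F(t,\kappa)=-2\int_0^w(\kappa+z)\big(\ft(\kappa+z)-\ft(\kappa)\big)dz=-\frac{w^2}\Lambda+w^3h_1,\qquad\sigma=wh_2 .
\]
The functions $h_1$, $h_2$ and $1/k$ are holomorphic in $(\kappa,w)$ for $|\kappa|$ large, $|\arg\kappa|<\frac14$ and $|w|<|\kappa|/4$. They are $O(1/|\kappa|)$ there, because $|k\ft'|+|k^2\ft''|\le C$. By Cauchy's estimates this bound is preserved by $\kappa\partial_\kappa$ and $\partial_w$. At fixed $\xi$, the time derivative acts on them as $\Lambda\kappa\partial_\kappa+i\eta_t\partial_w$, and $\Lambda,\eta=\cO(1)$. Therefore, uniformly in $\xi$,
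\begin{equation}\label{symb}
w^3h_1=\cO(\kappa^{-1/4}),\quad\sigma=\cO(\kappa^{-3/4}),\quad k^{\pm1}=\cO(\kappa^{\pm1}),\quad Z=\cO(1).
\end{equation}
Lemma \ref{wkb} gives $b,\tilde b=\cO(1)$. To see this for the derivatives in the smooth case, note that a truncated expansion is $\cO(1)$ by \eqref{symb}. Its remainder has derivatives in $x$ and, by Cauchy's estimates, in $k$ of size $O(\kappa^{-J})$, where $J$ can be taken as large as needed.

Our choice of $\eta$ gives $-w^2/\Lambda+iw\rho=-\xi^2/\Lambda-\Lambda\rho^2/4$. So the main segment contributes
\[
\Lambda^{-1/2}\int_{|\xi|\le\kappa^{1/4}}e^{-\xi^2/\Lambda+w^3h_1}\,b\,\sigma^jk^{-2l}Z\,d\xi
\]
to $e^{-S}\cI[\sigma^jk^{-2l}Z]$. For the gradient, $b$ is replaced by $k\tilde b$. By \eqref{symb}, these integrals satisfy all the assertions of the lemma. Derivatives falling on the limits of integration produce the negligible factor $\exp(-\kappa^{1/2}/\Lambda)$.

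\smallskip\noindent\textbf{Step 2: the rest of the contour.}
The derivatives of $S$ grow at most like powers of $\kappa$. It is therefore enough to bound the remaining integral and its derivatives by $C_J|e^S|\kappa^{-J}$ for every $J$. By holomorphy, differentiation acts only on the integrand and on the two ends of the main segment. The end terms are negligible as before, and the bounds for the integrand change only by powers of $\kappa+|k|$.

Consider first the mirror image of the main segment in the real axis. There $|e^F|$, $|y|$ and the moduli of the derivatives of $y$ take the same values as on the main segment. But $|e^{-ikr_0}|$ is smaller by the factor $e^{-2\eta r_0}\le e^{-\Lambda r_0^2}$, which is $O(\kappa^{-J})$ for every $J$.

Everywhere else, $s=\re k$ satisfies $|s-\kappa|\ge\kappa^{1/4}$. The function $F(t,\cdot)$ increases on $[k_0,\kappa]$, and its derivative is at most $-1$ on $[\kappa+\kappa^{1/4},\infty)$. By Step 1, $F(t,\kappa\pm\kappa^{1/4})\le F(t,\kappa)-2\kappa^{1/3}$. Also $\partial_kF$ is real on the real axis, and $|\partial_k^2F|\le C\log(\kappa+s)$. Hence
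\[
\re F(t,k)\le F(t,\kappa)-\kappa^{1/3}-(s-\kappa)_++C\Lambda^2\log(\kappa+s).
\]
The other factors in the integrand, and $|e^{F(t,\kappa)-S}|$, are at most $e^{C\Lambda}(\kappa+s)^C$. So this part of the integral is $O(|e^S|\exp(-\kappa^{1/4}))$.
\end{proof}

\subsection{Construction of the perturbation}

\begin{proof}[Proof of Theorem \ref{instab}]
Let $H(k)=k^2(\D^*-I)-A^*$. By \eqref{domain}, a $\CC^n$-valued amplitude $Z$ satisfies
\[
\cL\,\cI[Z]=\cI[(\partial_t-H)Z].
\]
We compare two amplitudes. The first gives an exact solution, and the second takes its values in $\ker B^*$.

For small $z=k^{-2}$, let $\Pi(z)$ be the Riesz projection of $\D^*-zA^*$ associated with its eigenvalues near $1$. By \eqref{diag}, $(\D^*-I)\Pi(0)=0$. So
\[
G(z)=H\,\Pi(z)=z^{-1}(\D^*-I-zA^*)\Pi(z)
\]
is holomorphic at $z=0$. From $G(z)=\Pi(z)G(z)$ and $\Pi(0)G(z)=-\Pi(0)A^*\Pi(z)$ we get $G(0)=-\Pi(0)A^*\Pi(0)$. Applying $\Pi(0)$ to \eqref{triple} then gives $G(0)u_0=u_1$. Define
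\[
V=e^{\sigma G(z)}\Pi(z)u_0,\qquad V^\flat=u_0+\sigma u_1+zu_2 .
\]
Both are amplitudes if $k_0$ is large. They agree at $z=0$ to first order in $\sigma$, so
\begin{equation}\label{diff}
V-V^\flat=\sigma^2Z_1+k^{-2}Z_2
\end{equation}
with amplitudes $Z_1,Z_2$. Using \eqref{triple} again, we have
\[
(\partial_t-H)V=0,\qquad(\partial_t-H)V^\flat=\sigma A^*u_1+k^{-2}A^*u_2,\qquad B^*V^\flat=0 .
\]

Now set
\[
\varphi=\cI[V]-\chi\,\cI[V-V^\flat]\in C^\infty(\R;D(\M)^n).
\]
In $\omega$ we have $\varphi=\cI[V^\flat]$, and thus $B^*\varphi=0$ in $\R\times\omega$. The error
\[
\cL\varphi=\chi\,\cI[\sigma A^*u_1+k^{-2}A^*u_2]-\D^*[\M,\chi]\,\cI[V-V^\flat]
\]
vanishes outside $\supp\chi$, and $[\M,\chi]$ has order one. By Lemma \ref{saddle} and \eqref{diff},
\[
f:=e^{-S}\cL\varphi=\cO(\kappa^{-1/2}),\qquad
\phi:=e^{-S}\varphi=\cO(1),\qquad\phi\to\sqrt\pi\,b_0u_0\ \text{ uniformly on }U .
\]
In particular $|\phi|\ge c$ on $U$ for large $t$. For such $t$ define
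\[
E^*=-\frac{f\phi^*}{|\phi|^2}\ \text{ in }U,\qquad E=0\ \text{ outside }U .
\]
Then $\cL\varphi+E^*\varphi=0$ in $\Omega$ and $E=\cO(\kappa^{-1/2})$. The matrix $E$ is continuous, and it is $C^\infty$ in the smooth case.

If $\dim\cW_1\ge2$ we can make $E$ real. The space $\cW_1$ is stable under conjugation, so we may choose $u_0$ with linearly independent real and imaginary parts. For large $t$, the real $n\times2$ matrix $P=(\re\phi,\im\phi)$ then satisfies $P^*P\ge cI_2$. The real matrix
\[
E^*=-(\re f,\im f)(P^*P)^{-1}P^*
\]
again satisfies $E^*\phi=-f$ and $E=\cO(\kappa^{-1/2})$. In this case $\re\varphi$ is a real solution with no zero in $U$.

Finally, replace $(E,\varphi)$ by $(E,\varphi)(t_0+\cdot)$ with $t_0$ large. Then $E$ satisfies the required bounds on $[0,\infty)\times\overline\Omega$, and $\varphi(t)\ne0$ for all $t\ge0$. For any control, the solution of \eqref{syst} satisfies
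\[
\frac d{dt}\big(Y(t),\varphi(t)\big)_{L^2(\Omega)}=\big(v(t),B^*\varphi(t)\big)_{L^2(\omega)}=0 .
\]
So the datum $Y_0=\varphi(0)$ can never be driven to zero, and every state reached from $Y_0=0$ at time $T$ is orthogonal to $\varphi(T)$.
\end{proof}

\begin{remark}\label{realconst}
Suppose that $\cW_1\neq\{0\}$ and $\dim\cN_1=1$. In \eqref{triple} we can then take real vectors, with $u_1=\mu u_0$. The vector $u=u_0+\lambda_p^{-1}u_2\in\cN$ satisfies $(L_p^*+\lambda_p+\mu)u=\lambda_p^{-1}(A^*+\mu)u_2$. So a constant real $E=O(1/\lambda_p)$ makes $u$ an eigenvector of $L_p^*+E^*$, and \eqref{K} fails for $A+E$. In particular, if the eigenvalues of $\D$ are simple, Theorem \ref{main} also holds with $E$ restricted to real matrices. In contrast, for $\D=dI_n$ no small constant perturbation can destroy \eqref{K}.
\end{remark}

\section{Null controllability of problem \eqref{syst}}

\begin{proof}[Proof of Theorem \ref{main}]
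Condition \eqref{K} says that $[\D-\lambda_p^{-1}A|B]^*$ is injective for each $p$. Hence (c) and (d) are equivalent by Proposition \ref{alg}. Clearly (b) implies (a).

\emph{Necessity: {\rm(a)} implies {\rm(c)}.} Suppose that $[L_p|B]^*u=0$ for some $p$ and some $u\ne0$. Then $\varphi=e^{-tL_p^*}u\,\Phi_p$ solves \eqref{adj} with $E=0$, and $B^*\varphi=0$. This contradicts (a), so \eqref{K} holds. Condition \eqref{R} follows from Theorem \ref{instab}.

\emph{Sufficiency: {\rm(c)} implies {\rm(b)}.} Here \eqref{G} is not used. Let $t_1$ be given by Theorem \ref{relaxed}. We claim that there are $\eps,C>0$ such that
\begin{equation}\label{final}
\|\varphi(t_1)\|\le C\|B^*\varphi\|_{Q_\omega}\qquad\text{whenever }\|E\|_\infty\le\eps .
\end{equation}
Otherwise there are $E_j\to0$ in $L^\infty$, and corresponding solutions $\varphi_j$ of \eqref{adj}, with $\|\varphi_j(t_1)\|=1$ and $\|B^*\varphi_j\|_{Q_\omega}\to0$. By \eqref{energy} and the Aubin--Lions lemma, a subsequence converges in $L^2((0,t_1)\times\Omega)^n$. Its limit $\varphi$ solves \eqref{adj} on $(0,t_1)$ with $E=0$, and $B^*\varphi=0$ in $(0,t_1)\times\omega$. By Lemma \ref{ucp}, $\varphi=0$. Along this subsequence the right side of \eqref{rel} tends to $0$, while the left side equals $1$. This contradiction proves \eqref{final}. With \eqref{energy} we obtain \eqref{obs}, with a constant independent of $E$.
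\end{proof}

\begin{proof}[Proof of Corollary \ref{semi}]
For $z\in L^2(Q;\R^n)$ put
\[
E_z=\int_0^1\partial_Y\mathbf f(t,x,\overline Y+sz)\,ds,
\]
so that $\|E_z\|_\infty\le\eps$. Let $C$ be the uniform cost in Theorem \ref{main}(b). Consider the real solutions of \eqref{syst} with $E=E_z$ and initial datum $Y_0-\overline Y(0)$. Let $\mathcal S(z)$ be the set of those that vanish at time $T$ and come from a control of norm at most $C\|Y_0-\overline Y(0)\|$. Each $\mathcal S(z)$ is nonempty and convex. By the energy estimate, all these sets lie in one compact convex subset of $L^2(Q;\R^n)$.

If $z_j\to z$ in $L^2$, then along a subsequence $E_{z_j}\to E_z$ almost everywhere and boundedly. Together with the weak compactness of the controls, this shows that $\mathcal S$ has a closed graph. Kakutani's theorem gives some $z\in\mathcal S(z)$. Then $Y=\overline Y+z$ solves the nonlinear system, with $Y(0)=Y_0$ and $Y(T)=\overline Y(T)$.
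\end{proof}

\end{document}
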